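\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dom}{\operatorname{dom}}

\title{\bf The stored energy of controllable nonlinear relaxation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that a globally Lipschitz, small-time controllable system can be approximated by circuits of linear capacitors and cyclic monotone resistors if and only if its state equations are cyclic monotone with respect to a constant positive semidefinite matrix. In that case all realizations of the system by such elements, of any dimension, store the same energy, and this energy is given by a variational formula in the port variables. For finite dimensional LTI systems, the condition is classical relaxation and the energy is the storage of Willems. Uniqueness of the energy fails if either the Lipschitz or the controllability hypothesis is dropped.
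\end{abstract}

\section{Introduction}

A passive system generally has many storage functions, and port measurements do not say which of them is the energy physically present \cite{WillemsI}. Linear relaxation systems are an exception. These are the impedances of RC circuits \cite{Meixner}, and all linear RC circuits with a given impedance store the same energy when driven from rest \cite{WillemsII}. The corresponding fact in viscoelasticity goes back to Staverman and Schwarzl \cite{SS}.

Chaffey, van Waarde and Sepulchre \cite{CWS} traced this property to cyclic monotonicity of the Hankel operator, whose convex potential is the stored energy. Their stated aim was a nonlinear concept of relaxation, with an intrinsic storage determined by input and output alone. The Hankel condition itself is too strong to cover nonlinear resistors. For a capacitor in parallel with a smooth resistor, $\dot y=-r(y)+u$, the derivative of the Hankel operator has kernel $\exp(-\int_{-\tau}^{t}r'(y(s))\,ds)$. Symmetry in $(t,\tau)$ requires $r'(y(t))=r'(y(-t))$ for every past, so $r$ must be linear. The underlying question remains: does the port behaviour of a nonlinear RC circuit determine its stored energy?

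We study this question for linear capacitors and nonlinear, cyclic monotone resistors. This is the natural class for monotone circuit theory, since a capacitor is a monotone one-port only if it is linear \cite{KS,CS}. Our main result concerns state space systems that are globally Lipschitz and can reach every state in arbitrarily short time. No symmetry is assumed. If such a system can be approximated by RC circuits, then it already has the structure of one, in its own coordinates. Moreover, the capacitor voltages of any realization are a linear function of its state, and their energy is the same in all realizations. The realization need not be smooth, minimal or finite dimensional. It follows that nonlinear monotone resistors and linear capacitors cannot approximate any rational impedance other than those of linear RC circuits. We also give a variational formula for the energy in terms of the port variables.

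Several nonlinear notions of relaxation have been proposed. Sepulchre \emph{et al.} \cite{SCFH} derive the memory functional from a convex potential, and Shali and Sepulchre \cite{ShS} ask for completely monotone responses to positive increments of the past. Van der Schaft \cite{vdS} works in state space, with passive gradient systems. The closest uniqueness theory is that of Cort\'es, van der Schaft and Crouch \cite{CSC}. It concerns smooth, finite dimensional gradient systems under minimality assumptions, and uses an adjoint system built from a connection on the state space. To our knowledge, none of these works determines the energy of a nonlinear circuit from its port behaviour alone. Our proof combines the variational inequality for convex gradient flows \cite{Brezis} with the saturation method of Jurdjevic and Kupka \cite{JK}.

Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:ext} describes the limits of RC circuits by a cyclic inequality at the port. Section~\ref{sec:rigid} contains the main theorem. Section~\ref{sec:storage} gives its consequences for storage, and two counterexamples. Section~\ref{sec:concl} concludes.

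\section{Preliminaries}\label{sec:prelim}

\subsection{State space systems and behaviours}

An \emph{experiment} is a pair $(u,y)$ of locally Lipschitz signals $[0,\infty)\to\R^m$, the port currents and voltages, that vanish at time $0$. A \emph{behaviour} $\cB$ is a nonempty set of experiments. An \emph{instant} $\omega$ is an experiment together with a time, and $u(\omega),y(\omega)$ are the values at that time. We consider behaviours of systems
\begin{equation}\label{eq:sys}
\dot\xi=f(\xi,u),\qquad y=h(\xi,u),\qquad \xi(0)=0,
\end{equation}
where $\xi(t)\in\R^n$, the maps $f$ and $h$ vanish at the origin, and $u$ ranges over the locally Lipschitz signals with $u(0)=0$.

\begin{definition}
System \eqref{eq:sys} is \emph{Lipschitz} if $f$ and $h$ are globally Lipschitz. It is \emph{small-time controllable} if, for every $\xi_*\in\R^n$ and $\tau>0$, some input gives $\xi(\tau)=\xi_*$.
\end{definition}

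Controllable LTI systems have both properties. They keep them when a bounded Lipschitz term is added to $f$. Indeed, choose inputs, linear in $v$, that steer the linear part to $v$. The perturbed endpoint is $v$ plus a bounded continuous function of $v$, and this map is onto by Brouwer's theorem. Another example is an RC ladder driven at one end, with smooth Lipschitz resistors, whose series resistors have slopes bounded away from zero. One prescribes the last node voltage and solves backwards for the other voltages and the input.

\begin{definition}
Let $T$ be a symmetric matrix. A Lipschitz system \eqref{eq:sys} is \emph{reciprocal with respect to $T$} if
\[
\oint \bigl(u\tran dy-f(\xi,u)\tran T\,d\xi\bigr)=0,\qquad y=h(\xi,u),
\]
along every closed Lipschitz curve $(\xi,u)$ in $\R^n\times\R^m$.
\end{definition}

\subsection{Cyclic monotonicity and RC circuits}

A set of pairs $(a,g)$ in a Hilbert space is \emph{cyclic monotone} if $\sum_{i=1}^k\ip{g_i}{a_i-a_{i+1}}\ge0$ for all finite sequences in the set, with $a_{k+1}=a_1$. By Rockafellar's theorem \cite{Rock}, this holds if and only if the set lies in the graph of the subdifferential of a closed, convex, proper function.

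\begin{definition}
A \emph{realization} of $\cB$ consists of a real Hilbert space $\mathcal Z$ and a closed convex function $\Phi:\mathcal Z\times\R^m\to[0,\infty]$ with $\Phi(0)=0$, such that each experiment admits a locally Lipschitz $z:[0,\infty)\to\mathcal Z$ with
\begin{equation}\label{eq:rc}
(-\dot z,u)\in\partial\Phi(z,y)\quad\text{a.e.},\qquad z(0)=0 .
\end{equation}
The \emph{stored energy} is $\frac12|z|^2$. We call \eqref{eq:rc} an \emph{RC circuit} if $\mathcal Z$ is finite dimensional and $\Phi$ has a Lipschitz gradient.
\end{definition}

Here $z$ is the vector of voltages on unit capacitors, and $\Phi$ is the co-content of the resistive multiport to which they are attached. General realizations also allow ideal diodes, capacitors placed directly across the port, and infinitely many elements.

Let $\Delta$ denote the difference of two solutions of \eqref{eq:rc}. Monotonicity of $\partial\Phi$ gives $\frac12|\Delta z(t)|^2\le\int_0^t\Delta u\tran\Delta y$, and hence
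\begin{equation}\label{eq:incr}
|\Delta z(t)|^2+\int_0^t|\Delta y|^2\le\int_0^t|\Delta(u+y)|^2 .
\end{equation}
In particular, $z(t)$ is determined by the past of the experiment. With $p=\Phi(z,y)$, the subgradient inequality reads
\begin{equation}\label{eq:sub}
\ip{\dot z(\omega)}{z(\omega)-z(\omega')}+p(\omega)-p(\omega')\le u(\omega)\tran\bigl(y(\omega)-y(\omega')\bigr).
\end{equation}

\begin{lemma}\label{lem:interp}
Let $z$ and $p\ge0$ be functions of the instants of $\cB$ that vanish at time $0$, with $z$ Hilbert-valued and locally Lipschitz in time. If \eqref{eq:sub} holds for all $\omega'$ whenever $z$ is differentiable at $\omega$, then $z$ is the state of a realization.
\end{lemma}

\begin{proof}
Put $Y=(z,y)$ and $g=(-\dot z,u)$. Let $\Phi$ be the supremum of $0$ and of the affine functions $p(\omega)+\ip{g(\omega)}{\cdot-Y(\omega)}$. By \eqref{eq:sub}, $\Phi(Y(\omega'))\le p(\omega')$ for all $\omega'$. Hence $\Phi(0)=0$ and $g(\omega)\in\partial\Phi(Y(\omega))$.
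\end{proof}

\subsection{Gradient flows}

We use the following facts from \cite[Ch.~III]{Brezis}. Let $\psi$ be closed, convex and proper on a Hilbert space, and let $g$ be bounded and measurable. The inclusion $\dot x+\partial\psi(x)\ni g$ has a unique solution for each $x(0)\in\overline{\dom\psi}$. The solution is continuous, the map $x(0)\mapsto x(t)$ is nonexpansive, and for $c\in\dom\psi$,
\begin{equation}\label{eq:evi}
\tfrac12|x(t)-c|^2-\tfrac12|x(0)-c|^2\le\int_0^t\bigl(\psi(c)-\psi(x)+\ip{g}{x-c}\bigr)\,ds .
\end{equation}
When $g=0$, the function $\psi(x(t))$ is nonincreasing, so
\begin{equation}\label{eq:evi0}
t\bigl(\psi(x(t))-\psi(c)\bigr)\le\tfrac12|x(0)-c|^2-\tfrac12|x(t)-c|^2 .
\end{equation}

\begin{theorem}[Kato and Masuda \cite{KM}; see also \cite{Bacak}]\label{thm:KM}
Let $\psi_1,\dots,\psi_N$ be closed convex functions on a Hilbert space whose sum $\psi$ is proper. Let $G_k(t)$ be the projection onto $\overline{\dom\psi_k}$, followed by the gradient flow of $\psi_k$ for time $t$. For $x\in\overline{\dom\psi}$, the sequence $(G_N(t/j)\cdots G_1(t/j))^jx$ converges in norm to the value at time $t$ of the gradient flow of $\psi$ from $x$.
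\end{theorem}

\section{Nonlinear relaxation and cyclic monotonicity}\label{sec:ext}

This section describes the limits of RC circuits in terms of port data. The idea is to require the cyclic inequality only along those cycles on which a capacitor satisfies it.

Let $\Omega$ be the disjoint union of the time intervals $[0,t_1]$ of finitely many experiments. A \emph{circulation} is a finite nonnegative Borel measure $\nu$ on $\Omega\times\Omega$ with equal marginals. For continuous signals $a,b$ on $\Omega$, put
\[
[a,b]_\nu:=\int\ip{a(\omega)}{b(\omega)-b(\omega')}\,d\nu(\omega,\omega').
\]
When $\nu$ counts the edges of a cycle, this is the sum in the definition of cyclic monotonicity. A \emph{test signal} is a $C^1$ function $q:\Omega\to\R$ with $q=\dot q=0$ at time $0$ of each experiment.

\begin{definition}\label{def:relax}
A behaviour is a \emph{relaxation behaviour} if $[u,y]_\nu\ge0$ for every circulation $\nu$ such that $[\dot q,q]_\nu\ge0$ for all test signals $q$.
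\end{definition}

For example, if $\nu$ joins two experiments at equal times in both directions, then $[\dot q,q]_\nu=\frac12|\Delta q(t_1)|^2$ and the resulting inequality is incremental passivity. For an instant $\omega_*$, define
\begin{align*}
V^+(\omega_*)&:=\inf\bigl\{[u,y]_\nu:\ [\dot q,q]_\nu\ge\tfrac12q(\omega_*)^2\text{ for all test signals }q\bigr\},\\
V^-(\omega_*)&:=\sup\bigl\{-[u,y]_\nu:\ [\dot q,q]_\nu\ge-\tfrac12q(\omega_*)^2\text{ for all test signals }q\bigr\},
\end{align*}
where $\nu$ ranges over the circulations on all sets $\Omega$ containing $\omega_*$. These are counterparts of the required supply and the available storage of \cite{WillemsI}.

\begin{theorem}\label{thm:ext}
For a behaviour $\cB$, the following are equivalent.
\begin{enumerate}
\item $\cB$ is a relaxation behaviour.
\item $\cB$ can be approximated by RC circuits: for every $\Omega$ and $\varepsilon>0$, some RC circuit has trajectories from rest within $\varepsilon$ of the experiments of $\Omega$ in $L_2[0,t_1]$.
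\item $\cB$ has a realization.
\end{enumerate}
In this case, $V^-(\omega_*)$ and $V^+(\omega_*)$ are the least and the greatest energy that a realization stores at $\omega_*$.
\end{theorem}

The proof is a separation argument of a familiar kind. Circulations play the part of the multipliers of \cite{WB,ZF}, and the use of Gram matrices with convex interpolation follows \cite{THG}.

\begin{proof}
$3)\Rightarrow1)$. Extend all signals by zero to negative times. The function $p=\Phi(z,y)$ is essentially bounded on $\Omega$, since $0\le p\le u\tran y-\ip{\dot z}{z}$. Let $z_\delta,p_\delta$ be the averages of $z,p$ over the preceding $\delta$ units of time. Averaging \eqref{eq:sub} in both instants shows that $z_\delta,p_\delta$ satisfy it everywhere on $\Omega\times\Omega$, up to a uniform error $O(\delta)$. The coordinates $z^i_\delta$ in an orthonormal basis are test signals. Integration against a circulation removes $p_\delta$ and leaves
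\[
\sum_i[\dot z_\delta^i,z_\delta^i]_\nu\le[u,y]_\nu+O(\delta).
\]
Letting $\delta\to0$ gives 1), and also $V^-\le\frac12|z|^2\le V^+$.

$1)\Rightarrow2)$. Fix $\omega_*\in\Omega$ and a sign $\sigma$, and let $\gamma=\sigma V^\sigma(\omega_*)$. The circulation that joins each earlier time of the experiment of $\omega_*$ to time $0$, in both directions, has $[\dot q,q]_\nu=\frac12q(\omega_*)^2$. Together with 1), this shows that $\gamma$ is finite. Consider the pairs $(k,\kappa)\in C(\Omega\times\Omega)\times\R$ such that
\[
k(\omega,\omega')\ge\ip{\dot q(\omega)}{q(\omega)-q(\omega')}+p(\omega)-p(\omega'),\qquad \kappa\le\tfrac\sigma2|q(\omega_*)|^2
\]
for some finite vector $q$ of test signals and some $p\in C(\Omega)$. They form a convex cone.

Let $W$ be the right side of \eqref{eq:sub}. We claim that $(W,\gamma)$ is in the closure of the cone. If not, there are a measure $\nu$ and a number $c$ such that $\int k\,d\nu-c\kappa$ is nonnegative on the cone and $[u,y]_\nu<c\gamma$. The first property forces $\nu$ to be a circulation, $c\ge0$, and $[\dot q,q]_\nu\ge\frac{c\sigma}2q(\omega_*)^2$ for all test signals. The second then contradicts 1) if $c=0$, and the definition of $\gamma$ if $c>0$.

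Thus, for $0<\varepsilon\le1$, there are $q$ and $p$ with $\frac\sigma2|q(\omega_*)|^2\ge\gamma-\varepsilon$ and the following property. With $Y=(q,y)$ and $g=(-\dot q,u)$, the affine functions
\[
\alpha_\omega:=p(\omega)+\ip{g(\omega)}{\cdot-Y(\omega)}-\varepsilon
\]
satisfy $\alpha_\omega(Y(\omega'))\le p(\omega')$. Normalize $p$ to vanish at one instant of time $0$. Then $\alpha_\omega(0)\le0$ and $p\ge-\varepsilon$.

Choose finitely many $\omega_j$ such that each $\omega$ has an index $j$ with $|g(\omega_j)-g(\omega)|\le\varepsilon$ and $\alpha_{\omega_j}(Y(\omega))\ge p(\omega)-2\varepsilon$. The function $\Psi=\max(0,\max_j\alpha_{\omega_j})$ is Lipschitz, so it has a Moreau envelope $\Phi$ with $\Psi-\varepsilon\le\Phi\le\Psi$. This $\Phi$ defines an RC circuit. Since $\Psi(Y(\omega))\le p(\omega)+\varepsilon$,
\[
\Phi\ge\Phi(Y(\omega))+\ip{g(\omega_j)}{\cdot-Y(\omega)}-4\varepsilon .
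\]
Drive the circuit by the source $u+y$ through a unit resistor, that is, impose $\hat u+\hat y=u+y$ on its port variables. As $\hat y+\nabla_y\Phi(z,\hat y)$ is strongly monotone in $\hat y$, this is a Lipschitz differential equation for $z$. Evaluate the last inequality at $\hat Y=(z,\hat y)$ and add the gradient inequality at $\hat Y$. The result is
\[
\tfrac12\tfrac{d}{dt}|z-q|^2+|\hat y-y|^2\le4\varepsilon+\varepsilon|\hat Y-Y| .
\]
By Gronwall's lemma, $\sup|z-q|^2+\int_0^{t_1}|\hat y-y|^2\le C\varepsilon$, where $C$ depends only on $t_1$. This proves 2).

$2)\Rightarrow3)$. Take a net of approximating circuits indexed by $\iota=(\Omega,\varepsilon)$. For each experiment, drive circuit $\iota$ by the source $u+y$ as above, obtaining $z_\iota,u_\iota,y_\iota$. By \eqref{eq:incr}, $y_\iota\to y$ locally in $L_2$, and $z_\iota$ differs by $o(1)$ from the state of the approximating trajectory. Applying \eqref{eq:incr} to a trajectory and its delays gives
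\[
|\dot z_\iota(t)|^2+\int_0^t|\dot y_\iota|^2\le\int_0^t|\dot u+\dot y|^2 .
\]
So $(u_\iota,y_\iota)\to(u,y)$ locally uniformly, and the $z_\iota$ are locally equi-Lipschitz. By \eqref{eq:sub}, the functions $p_\iota=\Phi_\iota(z_\iota,y_\iota)$ are locally bounded and equicontinuous.

By Tychonoff's theorem, along a subnet all the numbers $\ip{z_\iota(\omega)}{z_\iota(\omega')}$ and $p_\iota(\omega)$ converge. The limiting kernel is positive semidefinite, so it equals $\ip{z(\omega)}{z(\omega')}$ for a Hilbert-valued $z$, which is locally Lipschitz in time. Integrate \eqref{eq:sub} over an interval of times $\omega$. Its first term becomes a difference of squared distances, so the inequality passes to the limit. Differentiating again gives the hypothesis of Lemma~\ref{lem:interp}.

Finally, apply this construction to the circuits built in the step $1)\Rightarrow2)$. It gives a realization with $\frac\sigma2|z(\omega_*)|^2\ge\gamma$, so both bounds on the energy are attained.
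\end{proof}

\section{Rigidity of controllable relaxation systems}\label{sec:rigid}

Theorem~\ref{thm:ext} leaves open which state space systems have a relaxation behaviour, and whether $V^-=V^+$. Our main result answers both questions for Lipschitz, small-time controllable systems.

\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be Lipschitz and small-time controllable. Its behaviour is a relaxation behaviour if and only if there is a matrix $Q=Q\tran\succeq0$ such that
\begin{equation}\label{eq:RQ}
\Bigl\{\Bigl(\bigl(\xi,h(\xi,u)\bigr),\ \bigl(-Qf(\xi,u),u\bigr)\Bigr):\ \xi\in\R^n,\ u\in\R^m\Bigr\}
\end{equation}
is cyclic monotone. In this case, $Q$ is the only symmetric matrix with respect to which the system is reciprocal. Moreover, for every realization there is a linear map $M:\R^n\to\mathcal Z$ with $M^*M=Q$, such that $z=M\xi$ in every experiment.
\end{theorem}

The proof recovers the state one direction at a time, as Cauer's expansion removes one capacitor at a time from a linear ladder. The directions already recovered can be given arbitrarily large values. They then drive the remaining variables by gradient flows that run, in the limit, in opposite directions. Convexity forces such a pair of flows to be translations.

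\subsection{The joint reachable set}

Fix a system as in the theorem and a realization of its behaviour. We first attach a series resistor and a shunt capacitor to the port. Let $\rho$ exceed the Lipschitz constant of $h$, and put $e=y+\rho u$ and $w=\dot e+u$. By the contraction principle, $u$ is a globally Lipschitz function of $\zeta=(\xi,e)\in\R^d$, where $d=n+m$. With $x=(z,e)\in\mathcal X:=\mathcal Z\times\R^m$, every experiment satisfies
\begin{equation}\label{eq:joint}
\dot\zeta=F(\zeta)+Ew,\qquad \dot x+\partial\varphi(x)\ni Ew .
\end{equation}
Here $Ew=(0,w)$ in either space, $F(\zeta)=(f(\xi,u),-u)$, and
\[
\varphi(z,e)=\min_y\Bigl(\Phi(z,y)+\tfrac1{2\rho}|e-y|^2\Bigr).
\]
The map $F$ has a global Lipschitz constant $L$, and $F(0)=0$. The function $\varphi$ is closed, convex and nonnegative, and $\varphi(0)=0$. Every locally bounded measurable $w$ arises from an experiment.

Let $\cS\subset\R^d\times\mathcal X$ be the closure of the set of points $(\zeta(t),x(t))$ reached in experiments. We write its elements as $a=(\zeta_a,x_a)$. The $e$-components of $\zeta_a$ and $x_a$ agree. By continuous dependence on initial data, $\cS$ is forward invariant under \eqref{eq:joint}. The set $\cS_0=\{a\in\cS:\varphi(x_a)<\infty\}$ contains $0$, and is dense in $\cS$ by \eqref{eq:evi0}.

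Controllability gives the following property.
\begin{itemize}
\item[(T)] For each $\zeta_*\in\R^d$ there are bounded inputs $w_j$, of durations $\tau_j\to0$, whose flow maps $H_j:\R^d\to\R^d$ satisfy $H_j(\zeta)\to\zeta+\zeta_*$ and $H_j^{-1}(\zeta)\to\zeta-\zeta_*$ for all $\zeta$.
\end{itemize}
To see this, steer $\xi$ to its target in a short time, and then ramp $u$ to its target so quickly that $\xi$ hardly moves. This gives $H_j(0)\to\zeta_*$. Both limits now follow from Gronwall's estimate $|H_j(\zeta)-H_j(0)-\zeta|\le(e^{L\tau_j}-1)|\zeta|$. In particular, the points $\zeta_a$, $a\in\cS$, are dense in $\R^d$.

\subsection{Symmetries}

\begin{definition}
A vector $b\in\R^d$ is a \emph{symmetry} if there are $v\in\mathcal X$ and a linear functional $\ell$ on $\R^d$ such that
\[
\cS+\R(b,v)=\cS,\qquad \ip{v}{x_a}=\ell(\zeta_a)\quad\text{for all }a\in\cS .
\]
\end{definition}

The triples $(b,v,\ell)$ form a vector space. Since $(b,v)\in\cS$, we have $|v|^2=\ell(b)$, so $b=0$ implies $v=0$ and $\ell=0$. The symmetries therefore form a subspace $\cN$, on which $v=Jb$ and $\ell=\ell_b$ depend linearly on $b$. Our goal is to show that $\cN=\R^d$. The next lemma is the means of finding symmetries.

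\begin{lemma}\label{lem:split}
Let $b\in\R^d$, and let $\ell:\R^d\to\R$ be continuous with $\ell(0)=0$. Suppose that for each $a\in\cS$ and $s\in\R$ there are points $(\zeta_j,x_j)\in\cS$ with $\zeta_j\to\zeta_a+sb$ and
\begin{equation}\label{eq:star}
\limsup_j|x_j-x_c|^2\le|x_a-x_c|^2+2\int_0^s\bigl(\ell(\zeta_a+\sigma b)-\ell(\zeta_c)\bigr)\,d\sigma
\end{equation}
for all $c\in\cS_0$. Then $b\in\cN$ and $\ell=\ell_b$.
\end{lemma}

\begin{proof}
Taking $c=0$ shows that $x_j$ is bounded, so \eqref{eq:star} extends to all $c\in\cS$ by continuity.

We first show that $x_j$ converges. Put $g(\sigma)=\ell(\zeta_a+\sigma b)$ and $I=\int_0^sg$. The choices $c=a$ and $c=(\zeta_i,x_i)$ give
\begin{equation}\label{eq:two}
\begin{aligned}
\limsup_j|x_j-x_a|^2&\le2I-2sg(0),\\
\limsup_j|x_j-x_i|^2&\le|x_i-x_a|^2+2I-2s\ell(\zeta_i).
\end{aligned}
\end{equation}
Therefore
\[
0\le\limsup_i\limsup_j|x_j-x_i|^2\le4I-2s\bigl(g(0)+g(s)\bigr)=:\delta(\zeta_a,s).
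\]
By density, $\delta(\zeta,s)\ge0$ for all $\zeta\in\R^d$. But $\delta(\zeta+sb,-s)=-\delta(\zeta,s)$, so $\delta$ vanishes identically. This has two consequences. The sequence $x_j$ is Cauchy, and we write its limit as $x_a+v_a(s)$. Also, the trapezoidal rule is exact for $g$ on every interval, so $g$ is affine, with some slope $\kappa_a$.

Passing to the limit in \eqref{eq:two} gives $|v_a(s)|^2=\kappa_as^2$. The point $a(s)=a+(sb,v_a(s))$ lies in $\cS$, and \eqref{eq:star} becomes
\begin{equation}\label{eq:quad}
|x_a+v_a(s)-x_c|^2\le|x_a-x_c|^2+2s\bigl(\ell(\zeta_a)-\ell(\zeta_c)\bigr)+\kappa_as^2 .
\end{equation}

We next show that $a\mapsto a(s)$ is a translation. The right side of \eqref{eq:quad} is nonnegative for all $s$, so
\[
\bigl(\ell(\zeta_a)-\ell(\zeta_c)\bigr)^2\le\kappa_a|x_a-x_c|^2\qquad\text{for all }a,c\in\cS.
\]
Apply this to $a(s)$ and $a(s')$ with $ss'<0$, noting that $\kappa_{a(s)}=\kappa_a$. If $\kappa_a>0$, it gives $|v_a(s)-v_a(s')|\ge|v_a(s)|+|v_a(s')|$. Hence $v_a(s)=sv_a$ for a single vector $v_a$. This also holds if $\kappa_a=0$.

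Expanding \eqref{eq:quad} and using both signs of $s$ now yields $\ip{v_a}{x_a-x_c}=\ell(\zeta_a)-\ell(\zeta_c)$. Subtracting this from the case $c=0$ gives $\ip{v_a}{x_c}=\ell(\zeta_c)$ for all $a,c\in\cS$. So $v_a-v_0$ is orthogonal to every $x_c$. Both $v_a$ and $v_0$ are differences of such vectors, and thus $v_a=v_0=:v$.

It remains to prove that $\ell$ is linear. By density, $\ell(\zeta+sb)=\ell(\zeta)+s|v|^2$ for all $\zeta$. Fix $\zeta_*$ and apply the inputs of (T) to the three points $0$, $a$ and $a+s(b,v)$. Let $x_j^0,x_j^1,x_j^2$ be the $\mathcal X$-components of their images. Nonexpansiveness gives $|x^2_j-x^1_j|\le|sv|$, while
\[
\ip{v}{x^2_j-x^1_j}\to\ell(\zeta_a+\zeta_*+sb)-\ell(\zeta_a+\zeta_*)=s|v|^2 .
\]
Hence $x_j^2-x_j^1\to sv$. We also have $|x_j^1-x_j^0|\le|x_a|$ and $|x_j^2-x_j^0|^2\le|x_a+sv|^2$. Expanding the latter inequality and letting $j\to\infty$ gives
\[
2s\bigl(\ell(\zeta_a+\zeta_*)-\ell(\zeta_*)-\ell(\zeta_a)\bigr)\le|x_a|^2 .
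\]
As $s$ is arbitrary, the bracket vanishes. By density and continuity, $\ell$ is additive, and hence linear.
\end{proof}

The first symmetries come from the port. Let $w_0\in\R^m$, and apply the constant input $sw_0/\tau$ for time $\tau$, starting at $a\in\cS$. Then $\zeta(t)=\zeta_a+(t/\tau)sEw_0+O(\tau)$. As $\tau\to0$, inequality \eqref{eq:evi} and $\varphi\ge0$ give \eqref{eq:star} with $b=Ew_0$ and $\ell(\zeta)=w_0\tran e$. Thus
\begin{equation}\label{eq:base}
Ew_0\in\cN,\qquad \ell_{Ew_0}(\xi,e)=w_0\tran e .
\end{equation}

Along a symmetry, the change in $\varphi$ depends on $\zeta$ alone.

\begin{lemma}\label{lem:pot}
For $a\in\cS$ and $b\in\cN$,
\[
\varphi(x_a+Jb)=\varphi(x_a)+\pi_b(\zeta_a),\qquad\pi_b(\zeta):=-\int_0^1\ell_b\bigl(F(\zeta+\sigma b)\bigr)\,d\sigma .
\]
\end{lemma}

\begin{proof}
We first prove the inequality $\le$, for which we may assume $\varphi(x_a)<\infty$. Let $(\zeta,x)$ solve \eqref{eq:joint} from $a+(b,Jb)$ with $w=0$. By \eqref{eq:evi0},
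\begin{align*}
t\bigl(\varphi(x(t))-\varphi(x_a)\bigr)&\le\tfrac12|Jb|^2-\tfrac12|Jb+x(t)-x(0)|^2\\
&\le-\ip{Jb}{x(t)-x(0)}=-\ell_b\bigl(\zeta(t)-\zeta(0)\bigr).
\end{align*}
Divide by $t$ and let $t\to0$. Lower semicontinuity gives $\varphi(x_a+Jb)\le\varphi(x_a)-\ell_b(F(\zeta_a+b))$. Applying this $k$ times with step $b/k$ produces a Riemann sum for $\pi_b(\zeta_a)$, and $k\to\infty$ proves the inequality. The same inequality for $-b$, at the point $a+(b,Jb)$, is the reverse one.
\end{proof}

\subsection{Every direction is a symmetry}

We now factor out $\cN$. Let $\mathcal Y=(J\cN)^\perp\subset\mathcal X$ and $\mathcal K=\bigcap_{b\in\cN}\ker\ell_b$. For $a\in\cS$ there is $b\in\cN$ with $x_a-Jb\in\mathcal Y$, and then $\zeta_a-b\in\mathcal K$. By density, $\cN+\mathcal K=\R^d$. Choose a complement $\Theta\subset\mathcal K$ of $\cN$. Let $\Pi$ be the projection onto $\Theta$ along $\cN$, and $\Pi_{\mathcal Y}$ the orthogonal projection onto $\mathcal Y$. Each $a\in\cS$ then decomposes as
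\begin{equation}\label{eq:dec}
a=(\Pi\zeta_a,\Pi_{\mathcal Y}x_a)+(b_a,Jb_a),\qquad b_a=\zeta_a-\Pi\zeta_a ,
\end{equation}
and the first term lies in $\cS':=\cS\cap(\Theta\times\mathcal Y)$. By Lemma~\ref{lem:pot}, the first term lies in $\cS_0$ if $a$ does. In particular, $\cS_0\cap\cS'$ is dense in $\cS'$.

For a finitely supported probability measure $\mu=\sum_k\mu_k\delta_{b_k}$ on $\cN$, with $\mu_k>0$, put
\[
F_\mu(\theta)=\sum_k\mu_k\Pi F(\theta+b_k),\qquad \pi_\mu=\sum_k\mu_k\pi_{b_k},\qquad\varphi_\mu(x)=\sum_k\mu_k\varphi(x+Jb_k)
\]
for $\theta\in\Theta$ and $x\in\mathcal Y$. Set $\varphi_\mu=\infty$ outside $\mathcal Y$. All the $F_\mu$ have the Lipschitz constant $L'=\|\Pi\|L$. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:phimu}
\varphi_\mu(x)=\varphi(x)+\pi_\mu(\theta)\qquad\text{for }(\theta,x)\in\cS' .
\end{equation}
A \emph{$\mu$-motion} is a solution of $\dot\theta=F_\mu(\theta)$, $\dot x\in-\partial\varphi_\mu(x)$ that starts in $\cS'$. There is one from every point of $\cS'$, since $\cS_0\cap\cS'$ is dense in $\cS'$.

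\begin{lemma}\label{lem:inv}
Every $\mu$-motion stays in $\cS'$.
\end{lemma}

\begin{proof}
Fix $t>0$ and an integer $j$. For each $k$ in turn, add $(b_k,Jb_k)$, follow \eqref{eq:joint} with $w=0$ for time $\mu_kt/j$, and subtract $(b_k,Jb_k)$. Then take the first term of \eqref{eq:dec}. This round maps $\cS'$ into itself. Repeat it $j$ times.

On $\Theta$, one round is $\theta\mapsto\theta+(t/j)F_\mu(\theta)+O(j^{-2}(1+|\theta|))$, so the result converges to the solution of $\dot\theta=F_\mu(\theta)$. On $\mathcal X$, it is the product in Theorem~\ref{thm:KM} for the functions $\mu_k\varphi(\cdot+Jb_k)$ and the indicator function of $\mathcal Y$. The projections for the former act trivially, because the points stay in $\cS$. So the result converges to the gradient flow of $\varphi_\mu$. The lemma follows, as $\cS'$ is closed.
\end{proof}

The central estimate says that the potential $\pi_\mu$ cannot vary much unless it moves the state quickly.

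\begin{lemma}\label{lem:osc}
For each $r>0$ there is a constant $C_r$ such that
\[
|\pi_\mu(\theta)-\pi_\mu(\theta')|\le C_r\bigl(1+|F_\mu(0)|\bigr)
\]
for all $\mu$ and all $\theta,\theta'\in\Theta$ of norm at most $r$.
\end{lemma}

\begin{proof}
For an integer $K$, let $A_K$ be the closure of $\{\zeta_a:a\in\cS,\ |x_a|\le K\}$. By controllability and \eqref{eq:base}, these increasing sets cover $\R^d$. By Baire's theorem, one of them contains an open ball $U$. The flow \eqref{eq:joint} of a bounded input is a homeomorphism in $\zeta$ and nonexpansive in $x$, so it maps $U$ into the interior of some $A_{K'}$. By (T), these images of $U$ cover $\R^d$. Hence every bounded set lies in some $A_K$.

Choose $K$ such that $A_K$ contains the ball of radius $r'=(r+1)e^{L'}$. Put $\tau_\mu=1/(1+|F_\mu(0)|)$. A solution of $\dot\theta=F_\mu(\theta)$ with $|\theta(\tau_\mu)|\le r$ has $|\theta(0)|\le r'$. Using \eqref{eq:dec}, we see that every $\theta\in\Theta$ of norm at most $r$ is a limit of endpoints $\theta(\tau_\mu)$ of $\mu$-motions with $|x(0)|\le K$.

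For $\mu=\delta_0$ we have $\tau_\mu=1$. By \eqref{eq:evi0}, the endpoints $c$ of these $\delta_0$-motions satisfy $|x_c|\le K$ and $\varphi(x_c)\le K^2/2$. Now compare the endpoint of such a $\mu$-motion, for general $\mu$, with one of these points $c$. By Lemma~\ref{lem:inv}, \eqref{eq:phimu} and \eqref{eq:evi0},
\[
\pi_\mu(\theta(\tau_\mu))\le\varphi_\mu(x(\tau_\mu))\le\pi_\mu(\zeta_c)+\frac{K^2}2+\frac{2K^2}{\tau_\mu}.
\]
Since $\pi_\mu$ is continuous, the lemma holds with $C_r=3K^2$.
\end{proof}

\begin{lemma}\label{lem:all}
$\cN=\R^d$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:line} in the Appendix, the closure of the set of vectors $F_\mu(0)$ contains a line $\R b$, with $0\ne b\in\Theta$. Choose measures $\mu_j^\pm$ with $|F_{\mu_j^\pm}(0)\mp jb|\le1$, and put
\[
\ell_j^\pm(\theta)=\bigl(\pi_{\mu_j^\pm}(0)-\pi_{\mu_j^\pm}(\theta)\bigr)/j .
\]
The mixture $\mu=(k\mu_j^++j\mu_k^-)/(j+k)$ has $|F_\mu(0)|\le1$. For this mixture, Lemma~\ref{lem:osc} reads
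\[
|\ell_j^+(\theta)+\ell_k^-(\theta)|\le2C_r\Bigl(\frac1j+\frac1k\Bigr)\qquad\text{for }|\theta|\le r .
\]
Hence $\ell_j^\pm\to\pm\ell$ locally uniformly, for a continuous function $\ell$ on $\Theta$ with $\ell(0)=0$.

Let $a\in\cS'$ and $s>0$, and follow the $\mu_j^+$-motion from $a$ for time $s/j$. Then $\theta(\sigma/j)\to\zeta_a+\sigma b$ uniformly for $\sigma\in[0,s]$. For $c\in\cS_0\cap\cS'$, inequality \eqref{eq:evi}, identity \eqref{eq:phimu} and $\varphi\ge0$ give
\[
\tfrac12|x(s/j)-x_c|^2-\tfrac12|x_a-x_c|^2\le\frac sj\,\varphi(x_c)+\int_0^s\bigl(\ell_j^+(\theta(\sigma/j))-\ell_j^+(\zeta_c)\bigr)\,d\sigma .
\]
In the limit this is \eqref{eq:star}. For $s<0$, use $\mu_j^-$ for time $|s|/j$.

For general $a\in\cS$ and $c\in\cS_0$, apply this to their components in $\cS'$, and add $(b_a,Jb_a)$ to the endpoints. Both squared distances increase by $|Jb_a-Jb_c|^2$, so \eqref{eq:star} holds for the function $\ell\circ\Pi$. Lemma~\ref{lem:split} gives $b\in\cN$, which contradicts $0\ne b\in\Theta$.
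\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:RQ} is cyclic monotone. Then so is the set of pairs $((Q^{1/2}\xi,h),(-Q^{1/2}f,u))$, which contains the origin. Rockafellar's theorem gives a realization with $z=Q^{1/2}\xi$. By Theorem~\ref{thm:ext}, the behaviour is a relaxation behaviour.

Conversely, a relaxation behaviour has a realization. Take any realization, and use the notation above. By Lemma~\ref{lem:all}, $J$ is defined on all of $\R^d$. Along an experiment, put $x^\perp=x-J\zeta$. Since $(0,x^\perp)\in\cS$, the vector $x^\perp$ is orthogonal to the range of $J$ and has zero $e$-component. Lemma~\ref{lem:pot}, applied at $(0,x^\perp)$ and at $0$, gives
\[
\varphi(x)-\varphi(J\zeta)=\varphi(x^\perp)\ge0 .
\]
The inclusion $Ew-\dot x\in\partial\varphi(x)$ then gives
\[
\tfrac12\tfrac d{dt}|x^\perp|^2=\ip{\dot x-Ew}{x^\perp}\le\varphi(J\zeta)-\varphi(x)\le0
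\]
almost everywhere. As $x^\perp(0)=0$, we obtain $x=J\zeta$.

The vector $JEw_0$ has $e$-component $w_0$, and its norm is $|w_0|$ by \eqref{eq:base}. Its $z$-component is therefore zero, and so $z=M\xi$ for a linear map $M$. Now \eqref{eq:rc} reads
\begin{equation}\label{eq:M}
\bigl(-Mf(\xi,u),u\bigr)\in\partial\Phi\bigl(M\xi,h(\xi,u)\bigr).
\end{equation}
The pairs $(\xi,u)$ reached in experiments are dense by (T), and the graph of $\partial\Phi$ is closed. So \eqref{eq:M} holds for all $(\xi,u)$, and \eqref{eq:RQ} is cyclic monotone with $Q=M^*M$.

It remains to prove uniqueness. If \eqref{eq:RQ} is cyclic monotone, then the system is reciprocal with respect to $Q$, as one sees by taking Riemann sums around a closed curve in both orientations. Suppose that the system is also reciprocal with respect to $T$, and let $N=T-Q$. Then $(Nf,0)$ is the gradient of a $C^1$ function of $(\xi,u)$. That function is independent of $u$ and constant along $\ker N$, so the same is true of $Nf$. It follows that $|Nf(\xi,u)|\le C|N\xi|$ for some $C$. Hence $N\xi(t)=0$ in every experiment, and controllability gives $N=0$. In particular, $M^*M$ is the same matrix for all realizations.
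\end{proof}

\section{Intrinsic storages for nonlinear relaxation systems}\label{sec:storage}

The energy of any realization depends only on the past of the experiment, and satisfies
\[
\tfrac12|z(t)|^2-\tfrac12|z(s)|^2\le\int_s^tu\tran y\qquad\text{for }s\le t .
\]
Both properties pass to infima and suprema over realizations. By Theorem~\ref{thm:ext}, $V^-$ and $V^+$ are therefore intrinsic storages for every relaxation behaviour. Theorem~\ref{thm:main} closes the gap between them.

\begin{corollary}\label{cor:energy}
Let \eqref{eq:sys} be Lipschitz and small-time controllable, with a relaxation behaviour. Then every realization stores the energy
\[
V^-=V^+=\tfrac12\xi\tran Q\xi .
\]
Moreover, given an instant $\omega_*$ and $\delta>0$, there are $\Omega\ni\omega_*$ and $\varepsilon>0$ with the following property. Every RC circuit that matches the experiments of $\Omega$ to within $\varepsilon$ in $L_2$ stores, at $\omega_*$, an energy within $\delta$ of this value.
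\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:ext} and~\ref{thm:main}. If the second failed, the step $2)\Rightarrow3)$ of Theorem~\ref{thm:ext}, applied to a net of circuits violating it, would give a realization with a different energy.
\end{proof}

For LTI systems we recover the class and the storage of \cite{WillemsII,CWS}, now with uniqueness among nonlinear realizations.

\begin{corollary}\label{cor:lti}
A minimal LTI system $(A,B,C,D)$ can be approximated by RC circuits if and only if it is a relaxation system in the classical sense, that is, $D=D\tran\succeq0$ and $Ce^{At}B$ is symmetric and completely monotonic. If this holds and $A$ is Hurwitz, then every realization stores the energy $\frac12\ip{u_t}{\Gamma u_t}$. Here $\Gamma$ is the Hankel operator and $u_t(\tau)=u(t-\tau)$, with $u=0$ before time $0$.
\end{corollary}

\begin{proof}
The cyclic sums for \eqref{eq:RQ} are those of the linear map of $(\xi,u)$ with matrix
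\[
\begin{pmatrix}-QA&C\tran-QB\\0&D\tran\end{pmatrix}.
\]
A linear map is cyclic monotone if and only if it is symmetric and positive semidefinite. The condition of Theorem~\ref{thm:main} is thus $QA=A\tran Q\preceq0$, $QB=C\tran$ and $D=D\tran\succeq0$, for some $Q\succeq0$. It makes $(-1)^kCA^ke^{At}B$ symmetric and positive semidefinite for all $k\ge0$. Conversely, a classical relaxation system satisfies it with $Q=I$ in suitable minimal coordinates \cite{WillemsII}. Finally, $Ce^{A\tau}=B\tran e^{A\tran\tau}Q$ gives $\ip{u_t}{\Gamma u_t}=\xi(t)\tran Q\xi(t)$.
\end{proof}

The next corollary applies to nonlinear RLC circuits in the form of Brayton and Moser \cite{BM}. For these, $T$ is diagonal, with the capacitances and the negatives of the inductances as its entries.

\begin{corollary}\label{cor:rlc}
Consider $T\dot\xi=-\nabla P(\xi)+Gu$, $y=G\tran\xi$, where $T$ is symmetric and invertible, $\nabla P$ is globally Lipschitz and $\nabla P(0)=0$. Suppose that the system is small-time controllable. It can be approximated by RC circuits if and only if $T\succ0$ and $P$ is convex. In that case, every realization stores $\frac12\xi\tran T\xi$ and has $\dim\mathcal Z\ge n$.
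\end{corollary}

\begin{proof}
We have $u\tran dy-f\tran T\,d\xi=dP$, so the system is reciprocal with respect to $T$. The only possible matrix in Theorem~\ref{thm:main} is therefore $Q=T$. For this matrix, the cyclic sums of \eqref{eq:RQ} are those of $\nabla P$. The last claim follows from $M^*M=T$.
\end{proof}

Thus a circuit of this kind that contains an inductor cannot be approximated by any number of linear capacitors and cyclic monotone resistors. For the ladders of Section~\ref{sec:prelim} with monotone resistors, the energy in the internal capacitors is determined at the port.

We finish by showing that neither hypothesis of Corollary~\ref{cor:energy} can be dropped. Both examples have the form
\[
\dot\xi=-\nabla P(\xi)+(u,0),\qquad y=\xi_1,
\]
with $P$ smooth and convex on $\R^2$ and $P\ge P(0)=0$. The choice $z=\xi$, $p=P(\xi)$ satisfies \eqref{eq:sub} with slack
\[
\beta=P(\xi')-P(\xi)-\nabla P(\xi)\tran(\xi'-\xi).
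\]
Let $\gamma$ be a unit speed plane curve with $\gamma(0)=0$ and tangent angle $\vartheta$. Replacing $z$ by $(\xi_1,\gamma(\xi_2))$ changes the left side of \eqref{eq:sub} by at most $|\dot\xi_2|\,\eta$, where
\[
\eta=\Bigl|\int_{\xi_2}^{\xi_2'}\bigl(1-\cos(\vartheta(\sigma)-\vartheta(\xi_2))\bigr)\,d\sigma\Bigr| .
\]
If $|\dot\xi_2|\,\eta\le\beta$ on the reachable set, Lemma~\ref{lem:interp} gives a second realization. It stores strictly less energy whenever $\gamma$ is not straight between $0$ and $\xi_2$. Write $\chi=|\xi_2'-\xi_2|$.

\begin{example}[Lipschitz, but not small-time controllable]
Let $P=\frac12|\xi|^2-\frac14\sin\xi_1\sin\xi_2$. The linearization at the origin is minimal, but every trajectory from rest has $|\xi_2|\le\frac14$ and $|\dot\xi_2|\le\frac12$. Since $\nabla^2P\succeq\frac34I$, we have $\beta\ge\frac38\chi^2$. For the circle $\vartheta(\sigma)=\sigma$, we have $|\dot\xi_2|\,\eta\le\chi^3/12\le\beta$. So $V^-<V^+$ whenever $\xi_2\ne0$.
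\end{example}

\begin{example}[Small-time controllable, but not Lipschitz]
Let $P=\cosh\xi_1+\cosh s-2$, where $s=\xi_1-\xi_2$. This is a ladder whose two resistors are antiparallel pairs of exponential diodes. It is small-time controllable, because $\dot\xi_2=\sinh s$ can be solved for $\xi_1$. Take $\vartheta=\varepsilon\alpha$, where $\alpha$ is smooth, supported in $[-1,1]$, and not constant on $[0,1]$. Below, $c$ and $C$ are positive constants independent of $\varepsilon$. Taylor's formula gives
\[
\cosh a'-\cosh a-(a'-a)\sinh a\ge c\max(\cosh a,\cosh a')\min(1,|a'-a|^2).
\]

Suppose first that $|\xi_2'|\le2$. Then $\eta\le C\varepsilon^2\min(1,\chi^2)$. Either $|s'-s|\ge\frac12\min(1,\chi)$, or else $|\xi_1'-\xi_1|\ge\chi/2$ and $|\xi_1'-s|\le\frac52$. In both cases $\beta\ge c\cosh(s)\min(1,\chi^2)$.

Suppose next that $|\xi_2'|>2$. We may assume that the interval between $\xi_2$ and $\xi_2'$ meets $[-1,1]$, since otherwise $\eta=0$. Let $\xi''$ be the point of the segment $[\xi,\xi']$ with $\xi_2''=2\operatorname{sign}\xi_2'$. Then $|\xi_2''-\xi_2|\ge1$. Put $\lambda=\chi/|\xi_2''-\xi_2|\ge1$. The first case, and convexity of $\beta$ along the segment, give $\beta\ge c\lambda\cosh s$. On the other hand, $\eta\le C\varepsilon^2\lambda$. Indeed, $\eta\le C\varepsilon^2$ if $|\xi_2|\ge1$, and otherwise $\eta\le C\varepsilon^2\chi$ with $\chi\le3\lambda$.

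Hence $|\dot\xi_2|\,\eta\le\beta$ everywhere for small $\varepsilon$, and $V^-<V^+$ whenever $\xi_2\ge1$.
\end{example}

\section{Conclusions}\label{sec:concl}

For Lipschitz, small-time controllable systems, two central facts about linear relaxation survive when the resistors are nonlinear. An inequality at the port implies a gradient structure in the state space, and the stored energy is the same in every realization.

Our results do not cover circuits in which the capacitors are nonlinear as well as the resistors. The proof also uses the finite dimension of the given system, though not of its realizations. It remains open whether Corollary~\ref{cor:lti} extends to irrational transfer functions.

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:line}
In the setting of Section~\ref{sec:rigid}, if $\cN\ne\R^d$, then the closed convex hull $\mathcal C$ of $\Pi F(\cN)$ contains a line through the origin.
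\end{lemma}

\begin{proof}
Suppose not. As $0\in\mathcal C$, the recession cone of $\mathcal C$ contains no line. So there is a nonzero linear functional $\lambda$ on $\Theta$ with $\lambda(v)\ge2|v|$ on that cone. Then
\[
\kappa:=\sup_{v\in\mathcal C}\bigl(|v|-\lambda(v)\bigr)<\infty,
\]
since otherwise a normalized unbounded sequence in $\mathcal C$ would accumulate at a unit recession direction $v$ with $\lambda(v)\le1$.

Consider a solution of \eqref{eq:joint} from rest on $[0,\tau]$. Put $\theta=\Pi\zeta$ and $\Lambda=\int_0^\tau|\dot\theta|$, so that $|\theta|\le\Lambda$. By \eqref{eq:base}, $\Pi E=0$. Hence $|\dot\theta-v|\le L'\Lambda$, where $v=\Pi F(\zeta-\theta)\in\mathcal C$. It follows that
\[
\Lambda\le\int_0^\tau\bigl(\lambda(v)+\kappa\bigr)\,dt+L'\tau\Lambda\le\lambda(\theta(\tau))+\kappa\tau+(1+\|\lambda\|)L'\tau\Lambda .
\]
For all small $\tau$, this gives $\lambda(\Pi\zeta(\tau))\ge-\kappa\tau$ for every input. That contradicts (T) for any $\zeta_*$ with $\lambda(\Pi\zeta_*)<0$.
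\end{proof}

\end{document}
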